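# Feedback Privacy Allocation for Horizon-Free Locally Differentially Private Federated Learning with Composite Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic privacy allocation keeps the error of private federated learning bounded over long runs, but the noise schedule is computed from the horizon and the curvature of the problem. We determine the cost of not knowing them. We give a locally private algorithm for composite problems that sets its noise level by feedback from the released messages. It is told neither the horizon nor the smoothness and strong convexity constants. When the dimension is at least polylogarithmic in the sample size, it reaches the optimal error in an accelerated number of rounds, losing only constant factors in both. We then prove that feedback is necessary. In high dimension, consider any protocol whose allocation is fixed in advance, whatever messages it sends. Over condition numbers up to $\bar\kappa$, its loss $P$ in error and its loss $S$ in rounds satisfy $P\ln S=\Omega(\ln\bar\kappa)$, and this trade-off is tight.

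## 1. Introduction

In Federated Learning (FL), workers train a common model by exchanging messages with a server. When the server is not trusted, Local Differential Privacy (LDP) requires each worker to randomize everything it sends. Every message consumes part of a finite privacy budget, so the algorithm has to decide when to spend it.

Zhang, Fay and Johansson [1] studied this decision for strongly convex composite problems, with the aim of eliminating the tuning of the number of rounds $T$. They showed that a geometrically decreasing noise variance keeps the error bounded however large $T$ is chosen. The allocation is still computed from $T$, the strong convexity constant $\mu$ and the smoothness constant $L$, and the guarantee applies at round $T$. Other optimized schedules [5, 6, 7] are also computed for a given horizon. The accelerated methods in [3, 4] attain nearly optimal error, with parameters set from the problem constants. Requiring $\mu$ is a real obstacle, because the curvature of the loss depends on the private data.

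The budget can also be allocated during the run, using the messages released so far. This is compatible with privacy accounting [10], and adaptive rules have been explored in [8, 9]. To our knowledge, no such rule has been shown to match a tuned algorithm, or to beat every predefined allocation. Known methods for unknown growth lose logarithmic factors in private optimization [11] and doubly logarithmic factors in stochastic optimization [12]. Private hyperparameter selection [13] needs a trusted party to hide the discarded runs.

Suppose that $n$ workers hold $m$ records each, that gradients in $\mathbb R^d$ are bounded by $B$, and that each worker has a concentrated privacy budget $\rho$. Write

$$
N=\rho nm^2,\qquad \alpha=\sqrt{d/N},\qquad \kappa=L/\mu,\qquad
E^\star=\frac{\alpha^2B^2}{\mu^2},\qquad T^\star=\sqrt\kappa\,\ln\frac1\alpha .
\tag{1}
$$

The benchmark for a fully tuned method is a mean squared error of order $E^\star$ after order $T^\star$ rounds.

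**Table 1.** Comparison with earlier methods, for $d\ge\ln^2N$.

| Algorithm | Must be given | Allocation | Squared error | Rounds |
|---|---|---|---|---|
| Dynamic allocation [1] | $\mu,L,T$ | predefined | $O(nE^\star)$ | at least linear in $\kappa$ |
| Accelerated ISRL-DP [3] | $\mu,L,T$ | predefined | $\widetilde O(E^\star)$ | $\widetilde O(T^\star)$ |
| Best predefined allocation for all $\kappa\le\bar\kappa$ (Theorem 4.6) | $\bar\kappa$ | predefined | $\Theta\big(E^\star\lceil\ln\bar\kappa/\ln S\rceil\big)$ | $ST^\star$ |
| Proposed (Theorem 4.3) | none of these | feedback | $O(E^\star)$ | $O(T^\star)$ |

The first row is the bound of [1] per local copy. The strong convexity constant in that paper is $\mu/n$ in our notation.

**Contribution.** We show that feedback is sufficient and necessary for meeting the benchmark without tuning.

1. We give one algorithm that, for every $\mu$ and $L$ and at every round $t$, has mean squared error
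$$
O\Big(\frac{B^2}{\mu^2}\Big[e^{-ct/\sqrt\kappa}+\frac{d+\ln^2N}{N}\Big]\Big).
$$
It handles a nonsmooth regularizer and stops by itself. Without modification, it also adapts to Hölder smoothness and to weaker growth conditions.

2. We determine, up to constants, what predefined allocations can achieve in high dimension. The lower bound allows arbitrary messages and arbitrary local computation. A predefined allocation that uses $O(T^\star)$ rounds loses a factor $\ln\bar\kappa$ in error. One that attains error $O(E^\star)$ loses a factor $\bar\kappa^{\Omega(1)}$ in rounds.

The algorithm uses accelerated stochastic approximation [14], the universal treatment of Hölder gradients [15], and restarts based on a target decrease [16]. It separates direction from distance, as in parameter-free online learning [17]. It bounds the privacy cost by a mistake bound, in the spirit of [18]. The main new step is a rule under which the whole search over unknown scales shares one such bound while retaining acceleration. The lower bound combines the chain construction of [20] with pointer chasing [21], which was used for LDP in [22].

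**Notation.** The norm $\|\cdot\|$ is Euclidean. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $\mathrm D_a$ for the Rényi divergence of order $a$, $\mathrm{KL}$ for the Kullback–Leibler divergence, and $I(\cdot\,;\cdot)$ for mutual information.

## 2. Problem Formulation and LDP

### 2.1 Problem Formulation

Worker $i$ holds a data set $\mathcal D_i$ of $m$ records, which we identify with their losses $f_{i1},\dots,f_{im}$. We consider

$$
\operatorname*{minimize}_{x\in\mathbb R^d}\ F(x)=f(x)+g(x),\qquad
f=\frac1n\sum_{i=1}^nf_i,\qquad f_i=\frac1m\sum_{l=1}^mf_{il}.
\tag{2}
$$

The data sets may be arbitrarily heterogeneous. The following assumption is always in force. Its bounded domain corresponds to the bounded proximal operator assumed in [1].

**Assumption 2.1.** The regularizer $g$ is public, closed, proper and convex. The closure $\mathcal X$ of its domain has diameter $D\in(0,\infty)$. Each $f_{il}$ is convex and differentiable on a neighborhood of $\mathcal X$, and $\|\nabla f_{il}\|\le B$ on $\mathcal X$.

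Let $X^\star$ be the set of minimizers, and let $\mathcal E(x)=F(x)-\min F$. We denote by $\mathcal P(\mu,L)$ the class of problems in which every $f_i$ is $\mu$-strongly convex and $L$-smooth on $\mathcal X$. Such a problem has a unique minimizer $x^\star$. It also satisfies

$$
\mu D\le 2B,
\tag{3}
$$

because $\mu\|x-x'\|\le\|\nabla f(x)-\nabla f(x')\|\le2B$ on $\mathcal X$.

### 2.2 Local Differential Privacy

A randomized message $\mathcal M(\mathcal D_i)$ has *cost* $\rho'$ if it satisfies $\rho'$-zero-concentrated differential privacy (zCDP) [2]. This means that

$$
\mathrm D_a\big(\mathcal M(\mathcal D_i)\,\|\,\mathcal M(\mathcal D_i')\big)\le a\rho'
$$

for all $a>1$ and all data sets that differ in one record.

**Definition 2.2 (Protocols and allocations).** In round $t$ of a *protocol*, the server makes a broadcast that depends on the transcript and on its own randomness. The workers then reply with independently randomized messages. The law of worker $i$'s message depends on the transcript and on $\mathcal D_i$. Given the transcript, this message has a declared cost $\rho_{i,t}$. After the round, the server holds an estimate $\hat x_t$.

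The protocol has *budget* $\rho$ if $\sum_t\rho_{i,t}\le\rho$ for every worker and every transcript. Its allocation is *predefined* if the numbers $\rho_{i,t}$ are fixed in advance. It uses *feedback* if they depend on the transcript.

A predefined allocation restricts only the costs. The content of the messages may be fully adaptive.

We use three standard facts.

- **(F1)** Adding $\mathcal N(0,\xi^2I)$ to a query of Euclidean sensitivity $s$ gives cost $s^2/(2\xi^2)$ [2].
- **(F2)** If a message has cost $\rho'$, its laws on two data sets that differ in $m'$ records have KL divergence at most $m'^2\rho'$ [2].
- **(F3)** The transcript of a protocol with budget $\rho$ is $\rho$-zCDP for each worker, also under feedback [10]. It is therefore $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-LDP for every $\delta\in(0,1)$ [2].

## 3. Algorithm Development

The algorithm runs in stages $k=0,1,\dots$. Stage $k$ starts from a point $x_k$ and looks for descent of slope at least $\lambda_k$. For a failure probability $\beta\in(0,1/2]$, set

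$$
\lambda_k=B\Big(\frac{15}{16}\Big)^k,\qquad J_k=10(k+4),\qquad \ell_k=\ln\frac{20(k+4)^3}{\beta},
$$

$$
\eta_k=\frac1{32d+128J_k\ell_k},\qquad \bar\rho_k=\frac{126B^2}{nm^2\lambda_k^2\eta_k}.
\tag{4}
$$

Let $K$ be the largest integer with $\sum_{k<K}\bar\rho_k\le\rho$. The number of stages is thus fixed. Their lengths, and the timing of the spending, depend on the problem.

Within a stage, the server keeps a target decrease $\Delta$ and the associated radius $R=\Delta/\lambda_k$. It works with the rescaled objective $h=\varphi+\psi$, where $\varphi=\frac1n\sum_i\varphi_i$ and

$$
\varphi_i(u)=\frac{f_i(x_k+Ru)-f_i(x_k)}{\Delta},\qquad
\psi(u)=\begin{cases}\dfrac{g(x_k+Ru)-g(x_k)}{\Delta},&\|u\|\le1,\\[4pt] +\infty,&\text{otherwise.}\end{cases}
\tag{5}
$$

An *epoch* is a short run of a noisy accelerated method on $h$. Its privacy cost for gradients is proportional to its total step weight $w$.

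> **Procedure** $\mathrm{Epoch}(z,w,\tau)$, with the current $k$, $x_k$ and $\Delta$
>
> 1. Let $z_0=y_0$ be the projection of $z$ onto $\{u:\|u\|\le1,\ x_k+Ru\in\mathcal X\}$. Set $a_j=\frac{2wj}{\tau(\tau+1)}$, $A_0=0$ and $A_j=A_{j-1}+a_j$.
> 2. For $j=1,\dots,\tau$, in one round each:
>    - **Server:** broadcast $v_j=(A_{j-1}y_{j-1}+a_jz_{j-1})/A_j$.
>    - **Worker $i$:** send $\nabla\varphi_i(v_j)+\mathcal N\big(0,\frac{n\eta_k}{a_j}I_d\big)$.
>    - **Server:** with $G_j$ the average of these messages, compute and publish
>    $$z_j=\arg\min_u\Big\{a_j\langle G_j,u\rangle+a_j\psi(u)+\tfrac12\|u-z_{j-1}\|^2\Big\},\qquad y_j=\frac{A_{j-1}y_{j-1}+a_jz_j}{A_j}.$$
> 3. In one more round, **worker $i$** sends the two numbers
> $$\varphi_i(y_\tau),\qquad \frac1w\sum_{j}a_j\big[\varphi_i(v_j)+\langle\nabla\varphi_i(v_j),z_j-v_j\rangle\big],$$
> each with independent noise $\mathcal N(0,n/(512\ell_k))$.
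> 4. **Server:** average these messages and add the public terms to obtain estimates $\hat p,\hat q$ of the quantities in (6). Return $(y_\tau,z_\tau,\hat p,\hat q)$.

The two quantities measured by an epoch are

$$
p=h(y_\tau),\qquad
q=\frac1w\sum_{j=1}^\tau\Big(a_j\big[\varphi(v_j)+\langle\nabla\varphi(v_j),z_j-v_j\rangle+\psi(z_j)\big]+\tfrac14\|z_j-z_{j-1}\|^2\Big).
\tag{6}
$$

Here $p$ is the value achieved, and $q$ is the value predicted by the linear models. The server's subproblems involve only $g$ and released messages.

> **Algorithm 1: Feedback privacy allocation**
>
> **Input:** $g$, $B$, $\rho$, $\beta$. Choose $x_0\in\arg\min g$ and set $\Delta=BD/2$.
>
> For $k=0,\dots,K-1$:
>
> 1. Set $z=0$, $w=1$, $\theta=1$, $W=0$ and $x^+=x_k$.
> 2. While $W\le4$, and for at most $J_k$ epochs, compute $(y,z',\hat p,\hat q)=\mathrm{Epoch}(z,w,\lceil\theta\sqrt w\rceil)$ and apply the first rule that fits:
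>    - **Advance**, if $\hat p\le-\frac5{16}$: set $x^+=x_k+Ry$, then $\Delta\leftarrow2\Delta$ and $w\leftarrow w/2$.
>    - **Refine**, if $\hat q<-\frac9{16}$: set $\theta\leftarrow2\theta$ and $w\leftarrow w/2$.
>    - **Learn**, otherwise: set $z\leftarrow z'$ and $W\leftarrow W+w$, then $w\leftarrow\min\{2w,1\}$.
> 3. Set $x_{k+1}=x^+$ and $\Delta\leftarrow\Delta/16$.
>
> **Output at any round $t$:** $\hat x_t=x_k$, where $k$ is the number of completed stages.

A separate full-weight run for each candidate value of $\Delta$ and $\theta$ would multiply the privacy cost by the number of candidates. Algorithm 1 avoids this. By convexity, a single vector $u$ satisfies $h(u)\le-1$ for every attainable target $\Delta$, provided the slope from $x_k$ to $X^\star$ is at least $\lambda_k$. The iterate $z$ is kept when $\Delta$ changes, and each Learn epoch brings it closer to $u$ in proportion to the weight spent. Learn epochs of constant total weight therefore suffice across all scales. The other two outcomes halve $w$, so their cost is charged to the preceding Learn epoch.

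## 4. Analysis

We bound the privacy cost and the progress of a stage, combine the two bounds, and then turn to predefined allocations. The proofs are in Appendix A.

### 4.1 Separate Analysis of Privacy and Utility

**Lemma 4.1.** On every transcript, stage $k$ costs each worker at most $\bar\rho_k$. Hence Algorithm 1 has budget $\rho$.

To describe the utility, define

$$
\omega(\lambda)=\sup\{\mathcal E(x):\ \mathcal E(x)<\lambda\operatorname{dist}(x,X^\star)\},
$$

with $\sup\emptyset=0$. Let $\Delta_k$ be the value of $\Delta$ after $k$ completed stages. Our Lyapunov function is

$$
\Phi_k=\max\{\mathcal E(x_k),\tfrac32\Delta_k\}.
$$

Since $x_0$ minimizes $g$, we have $\mathcal E(x_0)\le BD$ and $\Phi_0\le BD$. We say that $\nabla f$ is $(L,\nu)$-Hölder if $\|\nabla f(x)-\nabla f(x')\|\le L\|x-x'\|^\nu$ on $\mathcal X$.

**Lemma 4.2.** With probability at least $1-\beta$, the following hold for all $k<K$.

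(a) $\Phi_{k+1}\le\max\{\frac78\Phi_k,\ \omega(\lambda_k)\}$.

(b) If $\nabla f$ is $(L,\nu)$-Hölder with $\nu\in(0,1]$, the total number of rounds in stages $0,\dots,k$ is at most

$$
C(k+1)+\frac C\nu\sum_{j=0}^k\Big(\frac{L\Phi_j^\nu}{\lambda_j^{1+\nu}}\Big)^{\frac2{1+3\nu}}.
$$

### 4.2 Privacy-Utility Analysis with Feedback Allocation

From now on assume $N\ge3$, and let $\Lambda=\ln N\cdot\ln(\beta^{-1}\ln N)$.

**Theorem 4.3.** Algorithm 1 has budget $\rho$. For every $\mu,L$ and every problem in $\mathcal P(\mu,L)$, with probability at least $1-\beta$,

$$
\mathcal E(\hat x_t)\le\frac{CB^2}{\mu}\Big[e^{-ct/\sqrt\kappa}+\frac{d+\Lambda}{N}\Big]\qquad\text{for all }t\ge0,
\tag{7}
$$

and communication ends within $C\sqrt\kappa\max\{1,\ln(1/\alpha)\}$ rounds. With $\beta=1/N$,

$$
\mathbb E\|\hat x_t-x^\star\|^2\le\frac{CB^2}{\mu^2}\Big[e^{-ct/\sqrt\kappa}+\frac{d+\ln^2N}{N}\Big]\qquad\text{for all }t\ge0.
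\tag{8}
$$

For an $(\epsilon,\delta)$-LDP requirement, take $\rho=(\sqrt{\epsilon+\ln(1/\delta)}-\sqrt{\ln(1/\delta)})^2$. For fixed $\beta$, the budget enters only through the stopping index $K$. A finished run can therefore be resumed if more budget is granted, and (7) then holds for the total budget.

The same run adapts to other problem classes.

**Corollary 4.4.** Let $\nabla f$ be $(L,\nu)$-Hölder with $\nu\in(0,1]$. Suppose that $\mathcal E(x)\ge\frac\mu2\operatorname{dist}(x,X^\star)^r$ for all $x$, where $r\ge2$, $r>1+\nu$ and $\mu D^{r-1}\le2B$. With probability at least $1-\beta$, for every accuracy $\chi$ with

$$
C\Big(\frac{B^r}\mu\Big)^{\frac1{r-1}}\Big(\frac{d+\Lambda}N\Big)^{\frac r{2(r-1)}}\le\chi\le BD,
$$

we have $\mathcal E(\hat x_t)\le\chi$ for all

$$
t\ge C_{\nu,r}\Big[\ln N+\big(LR_\chi^{1+\nu}/\chi\big)^{\frac2{1+3\nu}}\Big],\qquad R_\chi=(\chi/\mu)^{1/r}.
$$

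Here $C_{\nu,r}$ depends only on $\nu$ and $r$. Without any growth assumption, the same conclusion holds with $R_\chi=D$ for $CBD\sqrt{(d+\Lambda)/N}\le\chi\le BD$.

Apart from the additive logarithm, this is the optimal non-private first-order rate for these classes [19, 15].

### 4.3 The Price of a Predefined Allocation

In this subsection, $n\ge3$ and $g$ is the indicator of the centered ball of diameter $D$. The next lemma shows that, on an ill-conditioned problem, budget spent early cannot replace budget spent late.

**Lemma 4.5.** Let $\mu D\le B$, $\kappa\ge100$ and $k\ge1$, and suppose that $d\ge C(n\rho+\kappa k\ln(kN))$. Consider any protocol with budget $\rho$ such that, on every transcript,

$$
\frac1n\sum_{i=1}^n\sum_{t=k}^T\rho_{i,t}\le\rho'\le\rho.
$$

Then some problem in $\mathcal P(\mu,L)$ satisfies

$$
\mathbb E\|\hat x_T-x^\star\|^2\ge c\min\Big\{\frac{\rho}{\rho'}E^\star,\ \frac{D^2}{\kappa^2}e^{-20k/\sqrt\kappa}\Big\}.
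$$

If $T<k$, one may take $\rho'=0$, and the first term is then infinite.

Different condition numbers thus need the budget in different time windows. To measure the consequence, fix $L=B/D$ and let $\mu=L/\kappa$. We call a protocol *$(P,S)$-adaptive up to $\bar\kappa$* if, for every $\kappa\in[1,\bar\kappa]$ and every problem in $\mathcal P(\mu,L)$,

$$
\mathbb E\|\hat x_t-x^\star\|^2\le PE^\star\qquad\text{for all }t\ge ST^\star .
$$

**Theorem 4.6.** Suppose that $200\le\bar\kappa\le\alpha^{-1/5}$ and $d\ge C(n\rho+\bar\kappa^{3/2}\ln^2N)$. Among protocols with budget $\rho$, the following hold for adaptivity up to $\bar\kappa$.

(a) Algorithm 1 with $\beta=1/N$ is $(C,C)$-adaptive.

(b) Every $(P,S)$-adaptive protocol has $P\ge c$. If $S\le1/40$, then $P\ge c\alpha^{-1/5}$. Both bounds hold even for a protocol tuned to a single known $\kappa\in[100,\bar\kappa]$.

(c) Every $(P,S)$-adaptive protocol with a predefined allocation and $S\ge2$ satisfies

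$$
P\ln S\ge c\ln\bar\kappa.
$$

(d) For every $S\ge C$, some protocol with a predefined allocation is $(P,S)$-adaptive with $P\le C\lceil\ln\bar\kappa/\ln S\rceil$.

The same statements hold if $\mu=B/D$ is fixed and $L=\kappa\mu$ is unknown.

For example, the hypotheses hold for $n=3$, $\rho=1$, $m=d$ and $\bar\kappa=d^{1/10}$ when $d$ is large. In that case, any predefined allocation that matches the error of Algorithm 1 up to a constant needs $d^{\Omega(1)}$ times as many rounds on some problem.

## 5. Conclusions

A locally private method can match the error and the round complexity of a tuned method without knowing the horizon or the curvature. To do so, it must choose its privacy allocation by feedback. Predefined allocations obey the tight trade-off $P\asymp\lceil\ln\bar\kappa/\ln S\rceil$.

The results are theoretical, and the constants in (4) have not been optimized. We have not determined whether the additive term $\Lambda$ is necessary in low dimension. The lower bound concerns zCDP accounting, as used in [1], and we do not claim it for general $(\epsilon,\delta)$-private protocols.

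## A. Appendix

### A.1 Proof of Lemma 4.1

We first bound the total weight of the epochs in a stage. Since $w\le1$ and the stage ends once $W>4$, the Learn epochs have total weight at most $5$. Those that are followed by another epoch of the stage have total weight at most $4$.

In a maximal run of consecutive Advance and Refine epochs, the weight halves each time. The run's total weight is therefore at most twice its first weight. That first weight is either $1$, at the start of the stage, or at most twice the weight of the preceding Learn epoch. So the whole stage has weight at most $5+2+4\cdot4=23$.

Let $s=2B/(m\lambda_k)$. Replacing one record changes $\varphi_i$ by a function that vanishes at $0$ and has gradient norm at most $s$. By (F1), gradient message $j$ costs $s^2a_j/(2n\eta_k)$. The weights $a_j$ of an epoch sum to $w$.

All points $v_j,y_j,z_j$ lie in the unit ball. The two scalar queries thus have sensitivities at most $s$ and $3s$, and together they cost $10s^2\cdot512\ell_k/(2n)$. The stage costs at most

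$$
\frac{s^2}{2n}\Big(\frac{23}{\eta_k}+5120J_k\ell_k\Big)\le\frac{s^2}{2n}\cdot\frac{63}{\eta_k}=\bar\rho_k .\qquad\blacksquare
$$

### A.2 Proof of Lemma 4.2

We begin with two deterministic inequalities for one epoch. Write $\zeta_j=G_j-\nabla\varphi(v_j)$ and $b_j=\|z_j-z_{j-1}\|$.

**Lemma A.1.** For every $u\in\operatorname{dom}\psi$,

$$
w\,(q-h(u))\le\tfrac12\|z-u\|^2-\tfrac12\|z_\tau-u\|^2+Z(u),
$$

where

$$
Z(u)=\sum_{j=1}^\tau\big(a_j^2\|\zeta_j\|^2+a_j\langle\zeta_j,u-z_{j-1}\rangle\big).
$$

*Proof.* The problem that defines $z_j$ is $1$-strongly convex, so

$$
a_j\big[\langle G_j,z_j-u\rangle+\psi(z_j)-\psi(u)\big]\le\tfrac12\|z_{j-1}-u\|^2-\tfrac12\|z_j-u\|^2-\tfrac12b_j^2 .
$$

Young's inequality gives

$$
a_j\langle\zeta_j,u-z_j\rangle\le a_j\langle\zeta_j,u-z_{j-1}\rangle+a_j^2\|\zeta_j\|^2+\tfrac14b_j^2.
$$

Convexity gives $a_j[\varphi(v_j)+\langle\nabla\varphi(v_j),u-v_j\rangle-\varphi(u)]\le0$. Add these three inequalities and sum over $j$. Finally, $\|z_0-u\|\le\|z-u\|$, because $z_0$ is the projection of $z$ onto a closed convex set that contains $u$. $\square$

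**Lemma A.2.** Let $\nabla f$ be $(L,\nu)$-Hölder with $\nu\in[0,1]$, and define

$$
\Theta(R)=(32LR^\nu/\lambda_k)^{2/(1+3\nu)}.
$$

If $w\le1$, $\tau\ge\theta\sqrt w$ and $\theta\ge\Theta(R)$, then $p\le q+\frac18$.

*Proof.* The gradient $\nabla\varphi$ is $(H,\nu)$-Hölder with $H=LR^\nu/\lambda_k$. Hence

$$
\varphi(y_j)\le\varphi(v_j)+\langle\nabla\varphi(v_j),y_j-v_j\rangle+H\|y_j-v_j\|^{1+\nu}.
$$

We have $\|y_j-v_j\|=(a_j/A_j)b_j$ and $a_j/A_j=2/(j+1)$. Using the definition of $y_j$ and the convexity of $\varphi$ and $\psi$, we obtain

$$
A_jh(y_j)\le A_{j-1}h(y_{j-1})+a_j\big[\varphi(v_j)+\langle\nabla\varphi(v_j),z_j-v_j\rangle+\psi(z_j)\big]+Ha_j\Big(\frac2{j+1}\Big)^\nu b_j^{1+\nu},
$$

where the first term on the right is absent for $j=1$. Since $a_j(2/(j+1))^\nu\le4w/\tau^{1+\nu}$, summation gives

$$
w(p-q)\le\sum_{j=1}^\tau\Big(\frac{4wH}{\tau^{1+\nu}}b_j^{1+\nu}-\frac{b_j^2}4\Big).
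\tag{9}
$$

A sum of two nonnegative numbers is at least any weighted geometric mean of them. Thus

$$
\frac{b_j^2}4+\frac w{8\tau}\ge\frac18\Big(\frac w\tau\Big)^{\frac{1-\nu}2}b_j^{1+\nu}.
$$

Each summand in (9) is therefore at most $w/(8\tau)$, provided that $32Hw^{(1+\nu)/2}\le\tau^{(1+3\nu)/2}$. This condition holds because $\tau^{(1+3\nu)/2}\ge32Hw^{(1+3\nu)/4}$, $w\le1$ and $(1+3\nu)/4\le(1+\nu)/2$. $\square$

**The good event.** Write $\mathcal E_k=\mathcal E(x_k)$, and let $x_k^\star$ be the minimizer nearest to $x_k$. If $\mathcal E_k>\omega(\lambda_k)$, define

$$
u_k=\lambda_k(x_k^\star-x_k)/\mathcal E_k.
$$

Otherwise let $u_k=0$. By the definition of $\omega$, we have $\|u_k\|\le1$. The vector $u_k$ is determined at the start of stage $k$.

Call an epoch of stage $k$ *good* if

$$
|\hat p-p|\le\tfrac1{16},\qquad|\hat q-q|\le\tfrac1{16},\qquad Z(u_k)\le\tfrac w8+64\eta_k\ell_k .
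\tag{10}
$$

The errors in $\hat p$ and $\hat q$ are $\mathcal N(0,1/(512\ell_k))$. Each of the first two conditions thus fails with probability at most $2e^{-\ell_k}$.

For the third condition, condition on the past and write $\zeta_j=\sqrt{\eta_k/a_j}\,\xi$ with $\xi\sim\mathcal N(0,I_d)$. The $j$-th summand of $Z(u_k)/(64\eta_k)$ equals $t\|\xi\|^2+\langle v,\xi\rangle$, where $t=a_j/64\le1/64$ and $\|v\|^2\le4a_j/(64^2\eta_k)$. Its conditional log moment generating function at $1$ is

$$
-\frac d2\ln(1-2t)+\frac{\|v\|^2}{2(1-2t)}\le2dt+\|v\|^2\le\frac{a_j}{64\eta_k}\Big(2d\eta_k+\frac1{16}\Big)\le\frac{a_j}{64\eta_k}\cdot\frac18 .
$$

Iterating over $j$ and applying Markov's inequality shows that the third condition fails with probability at most $e^{-\ell_k}$.

Since $\sum_{k\ge0}5J_ke^{-\ell_k}\le\beta$, all epochs are good with probability at least $1-\beta$. We work on this event from now on. The three rules then imply

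$$
\text{Advance: } p\le-\tfrac14,\qquad
\text{Refine: } p-q>\tfrac18,\qquad
\text{Learn: } q\ge-\tfrac58 .
\tag{11}
$$

**Every stage ends with $W>4$.** An Advance at target $\Delta$ produces a point with $F(x^+)\le F(x_k)-\Delta/4$. Hence $\mathcal E_k$ is nonincreasing, and the doubled target is at most $8\mathcal E_k\le8BD$.

If $b$ Advances have occurred in total, the target during stage $k$ equals $(BD/2)\,2^b16^{-k}$. Applying the preceding bound at the last Advance shows that

$$
\text{stages }0,\dots,k\text{ contain at most }4k+4\text{ Advances.}
\tag{12}
$$

The gradient $\nabla f$ is always $(2B,0)$-Hölder. By Lemma A.2 and (11), a Refine in stage $k$ requires $\theta<(64B/\lambda_k)^2\le2^{12+k}$. So the stage contains at most $12+k$ Refines.

A Learn epoch with $w<1$ undoes one earlier halving, and at most five Learn epochs have $w=1$. Within a stage, therefore,

$$
\#\text{epochs}\le2(\#\text{Advances}+\#\text{Refines})+5.
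\tag{13}
$$

This is at most $10k+37<J_k$. The cap on the number of epochs is never reached, and the stage ends with $W>4$.

**Proof of (a).** Let $\Delta'$ be the target at the end of stage $k$, before the division by $16$. We have shown that

$$
\Delta'\le\max\{\Delta_k,8\mathcal E_k\}\le8\Phi_k.
\tag{14}
$$

Thus $\frac32\Delta_{k+1}\le\frac34\Phi_k$, and it remains to bound $\mathcal E_{k+1}$. If $\mathcal E_k\le\omega(\lambda_k)$, monotonicity suffices. So assume $\mathcal E_k>\omega(\lambda_k)$.

We claim that $\Delta'>\mathcal E_k$. Suppose not. Then every epoch of the stage has $\Delta\le\mathcal E_k$, and

$$
x_k+Ru_k=x_k+\frac{\Delta}{\mathcal E_k}(x_k^\star-x_k).
$$

By convexity, $h(u_k)\le-1$ in every epoch, whatever its target. For a Learn epoch, Lemma A.1, (10) and (11) now give

$$
\frac w4\le\tfrac12\|z-u_k\|^2-\tfrac12\|z'-u_k\|^2+64\eta_k\ell_k .
$$

The vector $z$ starts at $0$ and changes only in Learn epochs, so these inequalities telescope. We get

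$$
\frac W4\le\frac12+64\eta_k\ell_kJ_k\le1,
$$

which contradicts $W>4$. This proves the claim.

If the stage contains no Advance, then $\mathcal E_{k+1}=\mathcal E_k<\Delta'=\Delta_k\le\frac23\Phi_k$. Otherwise, its last Advance had target $\Delta'/2$, and $\mathcal E_{k+1}\le\mathcal E_k-\Delta'/8\le\frac78\Phi_k$. This proves (a).

**Proof of (b).** Let $R'=\Delta'/\lambda_k$, let $\theta'$ be the final value of $\theta$ in stage $k$, and let $M_k$ be the number of Advances in that stage. The radius does not decrease within a stage. By Lemma A.2 and (11), at every moment

$$
\theta\le\max\{1,2\Theta(R)\}.
\tag{15}
$$

Split the stage into blocks, each ending with an Advance, a Refine, or the end of the stage. Within a block, $\theta$ and $R$ are constant. The weight doubles until it reaches $1$, and it equals $1$ in at most six epochs. Hence $\sum\sqrt w\le9$ over a block. An epoch takes at most $\theta\sqrt w+2$ rounds, so the stage takes at most

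$$
9\sum_{\text{blocks}}\theta+2\,\#\text{epochs}
$$

rounds.

The blocks that end with a Refine have distinct powers of two as their values of $\theta$. Together with the last block, they contribute at most $2\theta'$ to the sum. The blocks that end with an Advance have radii $R'/2,R'/4,\dots$. By (15), they contribute at most

$$
M_k+2\Theta(R')\sum_{i\ge1}2^{-2\nu i/(1+3\nu)}\le M_k+C\Theta(R')/\nu .
$$

There are $\log_2\theta'$ Refines. By (13) and (15), the stage therefore takes at most $C(1+M_k+\Theta(R')/\nu)$ rounds. By (14), $R'\le8\Phi_k/\lambda_k$. Summing over the stages and using (12) proves (b). $\blacksquare$

### A.3 Proof of Theorem 4.3 and Corollary 4.4

The privacy statement is Lemma 4.1.

If $K\ge1$, then $\bar\rho_{K-1}\le\rho$ gives $(16/15)^{K-1}\le1/\alpha$. Thus $K\le C\max\{1,\ln(1/\alpha)\}\le C\ln N$, and $J_K\ell_K\le C\Lambda$. The sequence $\bar\rho_k$ grows at least geometrically, so the maximality of $K$ gives $\rho<\sum_{k\le K}\bar\rho_k\le C\bar\rho_K$. Therefore

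$$
\lambda_K^2\le CB^2(d+\Lambda)/N .
\tag{16}
$$

Suppose that $\mathcal E(x)\ge\frac\mu2\operatorname{dist}(x,X^\star)^r$ with $r\ge2$ and $\mu D^{r-1}\le2B$. Then

$$
\omega(\lambda)\le\bar\omega(\lambda):=(2\lambda^r/\mu)^{1/(r-1)}.
$$

Without a growth assumption, we have $\omega(\lambda)\le\bar\omega(\lambda):=\lambda D$. In both cases $\bar\omega(\lambda_0)\ge BD\ge\Phi_0$, and

$$
\bar\omega(\lambda_{k+1})\ge(15/16)^2\,\bar\omega(\lambda_k)\ge\tfrac78\bar\omega(\lambda_k).
$$

By Lemma 4.2(a) and induction,

$$
\Phi_k\le\bar\Phi_k:=\tfrac87\bar\omega(\lambda_k)\qquad(0\le k\le K).
\tag{17}
$$

**Theorem 4.3.** By (3), the bound (17) applies with $r=2$ and gives $\Phi_k\le3\lambda_k^2/\mu$. By Lemma 4.2(b) with $\nu=1$, stages $0,\dots,k$ take at most $C(k+1)\sqrt\kappa$ rounds. This proves the bound on the stopping time.

If exactly $k<K$ stages are complete after round $t$, then $t\le C(k+1)\sqrt\kappa$, and so $\lambda_k^2\le CB^2e^{-ct/\sqrt\kappa}$. If all $K$ stages are complete, we use (16). This proves (7).

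For (8), use $\|\hat x_t-x^\star\|^2\le2\mathcal E(\hat x_t)/\mu$ on the good event. With $\beta=1/N$, its complement contributes at most $\beta D^2\le4B^2/(\mu^2N)$, and $\Lambda\le C\ln^2N$.

**Corollary 4.4.** Let $k$ be the first index with $\bar\Phi_k\le\chi$. By (16) and the lower bound on $\chi$, we have $k\le K$. By (17), every output from $x_k$ onward has error at most $\chi$.

Under the growth assumption, $\bar\Phi_j/\lambda_j\le C(\bar\Phi_j/\mu)^{1/r}$. Hence

$$
\frac{L\Phi_j^\nu}{\lambda_j^{1+\nu}}\le\frac{L}{\bar\Phi_j}\Big(\frac{\bar\Phi_j}{\lambda_j}\Big)^{1+\nu}\le CL\mu^{-\frac{1+\nu}r}\,\bar\Phi_j^{\frac{1+\nu}r-1}.
$$

Without it, the corresponding bound is $CLD^{1+\nu}/\bar\Phi_j$. Both bounds increase geometrically in $j$, and $\bar\Phi_j>\chi$ for $j<k$. Summing over $j<k$ in Lemma 4.2(b) gives the claim. $\blacksquare$

### A.4 Proof of Lemma 4.5

We construct a random problem whose minimizer encodes a chain of pointers. The last pointer stays hidden for $k-1$ rounds, so it must be learned with the budget spent afterwards. Symbols introduced in this subsection are local to it. We fix the server's randomness throughout and average over it at the end.

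**Step 1: Pointers.** Let $\gamma=5/\sqrt\kappa\le1/2$. Split $x$ into blocks $x^{(1)},\dots,x^{(k)}$ of dimension $d_1=\lfloor d/(2k)\rfloor$, and a last block $x^{(k+1)}$ of dimension at least $d/2$. Choose two sets of unit vectors:

- a set $U\subset\mathbb R^{d_1}$ of size $M=\lceil200k^2N\rceil$, with $|\langle u,u'\rangle|\le\gamma/4$ for distinct elements;
- a set $V$ in the last block, of size $\lfloor e^{d/32}\rfloor$, with $\langle v,v'\rangle\le1/2$ for distinct elements.

Both sets exist by Hoeffding's inequality and a union bound for normalized random sign vectors. For $U$ it suffices that $\ln M\le\gamma^2d_1/64$, which follows from the assumption on $d$.

Draw independent uniformly random tables $\pi_1,\dots,\pi_{k-1}:U\to U$ and $\pi_k:U\to V$. Fix $u_1\in U$, and let $u_{j+1}=\pi_j(u_j)$.

**Step 2: The objective.** Take an amplitude

$$
0<a\le\gamma^2(1-\gamma)^kD/400.
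\tag{18}
$$

Define

$$
r_j=4a(1-\gamma)^{j-k}\quad(1\le j\le k),\qquad r_{k+1}=a,\qquad s_j=\mu\sum_{i>j}r_i\quad(0\le j\le k+1).
$$

Then $r_1\le\gamma^2D/100$, and $s_j\le\mu r_j/\gamma$ for $1\le j\le k$. Since $\mu D\le B$, both $s_0$ and $\sum_{j\ge1}s_j$ are at most $B/100$.

For $1\le j\le k$, let

$$
\chi_j(y,y')=s_j\max_{u\in U}\big(\langle u,y\rangle-\langle\pi_j(u),y'\rangle\big).
$$

Let $\tilde\chi_j$ be the infimal convolution of $\chi_j$ with $\frac{L'}2\|\cdot\|^2$, where $L'=4\mu/\gamma^2=4L/25$. This Moreau envelope is convex, $L'$-smooth and $\sqrt2s_j$-Lipschitz. Its gradient at a point $\mathbf y$ equals $\mathbf b$ if and only if $\mathbf b\in\partial\chi_j(\mathbf y-\mathbf b/L')$. Set

$$
f_0(x)=\frac\mu2\|x\|^2-s_0\langle u_1,x^{(1)}\rangle,\qquad
f(x)=f_0(x)+\sum_{j=1}^k\tilde\chi_j(x^{(j)},x^{(j+1)}).
$$

We claim that the minimizer is $x^\star=(r_1u_1,\dots,r_{k+1}u_{k+1})$. To prove this, we show that

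$$
\nabla\tilde\chi_j(r_ju_j,r_{j+1}u_{j+1})=s_j(u_j,-u_{j+1}).
\tag{19}
$$

Put $b=s_j/L'\le\gamma r_j/4$. It suffices to check that $u=u_j$ attains the maximum in $\chi_j$ at the point $((r_j-b)u_j,(r_{j+1}+b)u_{j+1})$.

- For $j<k$, the term $u=u_j$ equals $r_j-r_{j+1}-2b\ge\gamma r_j/2$. Every other term is at most $\frac\gamma4(r_j+r_{j+1})\le\gamma r_j/2$.
- For $j=k$, we have $b=\gamma^2a/4\le a/16$. The term $u=u_k$ equals $3a-2b>2a$. Every other term is at most $\gamma a+a+b<2a$.

This proves (19). Block $j$ of $\nabla f(x^\star)$ is then $(\mu r_j+s_j-s_{j-1})u_j=0$. Moreover, $\|x^\star\|\le r_1/\gamma<D/2$, so $x^\star$ is feasible. The claim follows.

**Step 3: The data.** Split the workers into three groups of sizes $n_1,n_2,n_3\ge n/5$. Every record's loss contains the term $f_0$. In addition:

- each record in group 1 contains $\frac n{n_1}\sum_{j<k,\ j\text{ odd}}\tilde\chi_j$;
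- each record in group 2 contains $\frac n{n_2}\sum_{j<k,\ j\text{ even}}\tilde\chi_j$;
- each worker in group 3 has $m'=\lceil18m\mu a/B\rceil\le m$ records that contain $\frac{nm}{n_3m'}\tilde\chi_k$.

The average loss is $f$. The links held by one worker act on disjoint pairs of blocks. Hence each $f_i$ is $\mu$-strongly convex and has smoothness constant at most $\mu+5L'\le L$.

On the ball, $\|\nabla f_0\|\le0.51B$. The additional term in a record has gradient norm at most $5\sqrt2B/100$ in groups 1 and 2, and at most $5\sqrt2B/18<0.4B$ in group 3. The problem therefore satisfies Assumption 2.1 and belongs to $\mathcal P(\mu,L)$.

**Step 4: The first $k-1$ rounds.** For $0\le t\le k-1$, let $H_t$ consist of the transcript of the first $t$ rounds together with $u_1,\dots,u_{t+1}$. Given $H_t$, the three groups' collections of tables are independent. Indeed, each message likelihood and each constraint $\pi_j(u_j)=u_{j+1}$ involves the tables of only one group.

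Let $\delta_t$ be the expected total variation distance between the law of $u_{t+2}$ given $H_t$ and the uniform law on its range. Clearly $\delta_0=0$. We show that

$$
\delta_t\le\delta_{t-1}+\sqrt{N/(2M)}\qquad(1\le t\le k-1).
\tag{20}
$$

Let $Y$ be the round-$t$ messages of the group that holds $\pi_{t+1}$. The table $\pi_t$ belongs to a different group. So, given $H_{t-1}$, the pair $(\pi_{t+1},Y)$ is independent of the pair formed by $u_{t+1}$ and the other round-$t$ messages.

For $u\in U$, let $\vartheta(u)\in[0,1]$ be the total variation distance from uniform of the law of $\pi_{t+1}(u)$ given $(H_{t-1},Y)$. The conditional independence gives

$$
\delta_t=\mathbb E\,\vartheta(u_{t+1})\le\delta_{t-1}+\frac1M\sum_{u\in U}\mathbb E\,\vartheta(u).
$$

The entries of $\pi_{t+1}$ are independent, so their mutual informations with $(H_{t-1},Y)$ sum to at most $I(\pi_{t+1};H_{t-1},Y)$. By Pinsker's and Jensen's inequalities,

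$$
\frac1M\sum_{u\in U}\mathbb E\,\vartheta(u)\le\sqrt{\frac{I(\pi_{t+1};H_{t-1},Y)}{2M}}.
$$

The pointers in $H_{t-1}$ are functions of the other tables, which are independent of $\pi_{t+1}$. This mutual information is therefore at most the mutual information between $\pi_{t+1}$ and the first $t$ rounds of the transcript, conditional on the other tables. That quantity is at most the largest KL divergence between the transcript laws for two inputs. By the chain rule and (F2), this divergence is at most $nm^2\rho=N$. This proves (20), and hence $\delta_{k-1}\le1/20$.

Let $\mathcal G$ be the event that the realized value of $u_{k+1}$ has conditional probability at most $2/|V|$ given $H_{k-1}$. A probability larger than $2/|V|$ is at most twice its excess over $1/|V|$. Therefore $\Pr(\mathcal G^c)\le2\delta_{k-1}\le1/10$.

**Step 5: The remaining rounds.** Let $\mathbb P$ be the joint law of the tables and the first $\max\{T,k-1\}$ rounds of the transcript. Define $\mathbb Q$ in the same way, except that from round $k$ onward group 3 answers as if all its records were $f_0$. This changes $m'$ records per worker. By the chain rule and (F2),

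$$
\mathrm{KL}(\mathbb P\|\mathbb Q)\le nm'^2\rho'\le2n\rho+648\,nm^2\mu^2a^2\rho'/B^2 .
$$

Choose $a$ as large as possible subject to (18) and

$$
a^2\le c_0\frac{B^2d}{\mu^2nm^2\rho'}=c_0\frac\rho{\rho'}E^\star,
$$

where $c_0$ is a small absolute constant. By the assumption on $d$, we then have $\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2\le d/100$ and $\ln(|V|/2)\ge d/40$.

Let $\mathcal S$ be the event $\|\hat x_T^{(k+1)}-au_{k+1}\|<a/2$. Distinct points of $V$ are at distance at least $1$, so at most one value of $u_{k+1}$ satisfies this inequality for a given $\hat x_T$. Under $\mathbb Q$, the estimate $\hat x_T$ is independent of $\pi_k$ given $H_{k-1}$. Hence $\mathbb Q(\mathcal S\cap\mathcal G)\le2/|V|$.

Data processing, applied to the indicator of $\mathcal S\cap\mathcal G$, gives

$$
\mathbb P(\mathcal S\cap\mathcal G)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2}{\ln(|V|/2)}\le\frac25 .
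$$

Thus $\mathbb P(\mathcal S)\le1/2$, and $\mathbb E\|\hat x_T-x^\star\|^2\ge a^2/8$ on average over the tables. Some choice of the tables attains this bound. The lemma follows from the choice of $a$, since $(1-\gamma)^{2k}\ge e^{-4\gamma k}=e^{-20k/\sqrt\kappa}$ and $\gamma^4=625/\kappa^2$. $\blacksquare$

### A.5 Proof of Theorem 4.6

**Part (a).** This follows from (8), since $d\ge\ln^2N$.

**Parts (b) and (c).** Fix $\kappa\in[100,\bar\kappa]$. Apply Lemma 4.5 with $k=\lceil T^\star/20\rceil$ and $T=\lceil ST^\star\rceil$. Its condition on $d$ holds because $k\le\sqrt{\bar\kappa}\ln N$ and $\ln(kN)\le C\ln N$.

In both families of problems, $B/\kappa\le\mu D\le B$. Consequently,

$$
\frac{D^2}{\kappa^2}e^{-20k/\sqrt\kappa}\ge c\,\frac{\alpha B^2}{\kappa^4\mu^2}=\frac{cE^\star}{\alpha\kappa^4}\ge c\,\alpha^{-1/5}E^\star .
$$

Every $(P,S)$-adaptive protocol therefore satisfies

$$
P\ge c\min\{\rho/\rho'_\kappa,\ \alpha^{-1/5}\},
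\tag{21}
$$

where $\rho'_\kappa\le\rho$ bounds the average budget spent in rounds $k,\dots,T$.

Taking $\rho'_\kappa=\rho$ gives $P\ge c$. If $S\le1/40$, then $T<k$, since $T^\star\ge50\ln200>40$. We may then take $\rho'_\kappa=0$. Both arguments use a single value of $\kappa$, which proves (b).

For (c), consider the values $\kappa_j=100(41S)^{2j}\le\bar\kappa$ for $j=0,1,\dots$. Their number $I_0$ satisfies $I_0\ge c\ln\bar\kappa/\ln S$. The rounds $k,\dots,T$ associated with $\kappa_j$ lie in the window

$$
\big[T^\star(\kappa_j)/20,\ 2ST^\star(\kappa_j)\big],
$$

and these windows are disjoint. Since the allocation is predefined, one of them receives an average budget of at most $\rho/I_0$ on every transcript. For that $\kappa_j$, (21) gives

$$
P\ge c\min\{I_0,\bar\kappa\}\ge c\,\frac{\ln\bar\kappa}{\ln S}.
$$

**Part (d).** Let $I_1=\lceil\ln\bar\kappa/\ln S\rceil$. Run $I_1$ independent copies of Algorithm 1 in succession, each with budget $\rho/(2I_1)$ and $\beta=1/N$. By Theorem 4.3, each copy stops within $C_1T^\star$ rounds on its good event, for an absolute constant $C_1\ge1$.

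Give copy $j$ a block of $2T_j$ rounds, each with the predefined cost $b_j$, where

$$
T_j=\lceil C_1S^{j/2}\ln(1/\alpha)\rceil,\qquad b_j=\frac{\rho}{2I_1T_j}\qquad(1\le j\le I_1).
$$

These costs sum to $\rho$.

A Gaussian message of cost $\rho'$ is simulated by $\lceil\rho'/b_j\rceil$ independent Gaussian answers to the same query, each of cost $b_j$. The server averages them and adds noise to obtain exactly the prescribed variance. A run of at most $T_j$ rounds is thus simulated within

$$
T_j+\frac{\rho}{2I_1b_j}=2T_j
$$

rounds. A copy that does not finish within its block is abandoned. The output is the result of the first copy that finishes, and it is $x_0$ until then.

With probability at least $1-I_1/N$, all copies have their good events. On this event, every finished copy has squared error at most $CI_1E^\star$, by (16) and (17). The copy with the smallest $j\ge1$ such that $S^j\ge\kappa$ does finish. Its block ends by round

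$$
2\sum_{i\le j}T_i\le C\sqrt S\,T^\star\le ST^\star,
$$

provided that $S$ exceeds an absolute constant. The complementary event contributes at most $I_1D^2/N\le4I_1E^\star$ to the mean squared error. Hence the protocol is $(CI_1,S)$-adaptive. $\blacksquare$
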